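# Convergence rates in mean-field optimal control with singular target patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the particle approximation of the mean-field optimal control problem of Burger, Kreusser and Totzeck, in which interaction forces on the two-dimensional torus are fitted to a desired pattern in the Wasserstein distance. For $N$ independent initial positions, their estimate bounds the mean square error of the controls by $O(\log N/N)$ and requires a Lipschitz optimal transport map. We prove the rate $O(1/N)$ for arbitrary target measures, including line patterns, when both the initial datum and the target are replaced by independent samples. We assume a smooth force, a control space compactly embedded in $C^4$, a positive Lipschitz initial density, and quadratic growth of the cost at its minimiser. The growth condition holds once the regularisation parameters exceed a threshold independent of the target, and the error bound is then uniform in the target. For inactive control constraints we also prove a central limit theorem, which shows that the rate cannot be improved in general.

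## 1. Introduction

Systems of interacting particles explain how cells or animals organise into large-scale structures. Anisotropic interactions produce line patterns, and the Kücken–Champod model [17] uses this mechanism to describe fingerprints. To reproduce a prescribed pattern one has to identify the parameters of the force. Burger, Kreusser and Totzeck [4] formulate this task as a mean-field optimal control problem whose cost is the squared Wasserstein distance between the terminal state and a desired measure $\rho_{\rm des}$. Computations use $N$ particles and $N$ data points, so one needs to compare the discrete optimal control $u^N$ with the macroscopic one, $\bar u$.

Convergence of controls without a rate can be obtained by $\Gamma$-convergence [11], also for Wasserstein terminal costs [21]. Rates for smooth costs and large regularisation parameters are given in [3, 5]. For the pattern formation problem, the main theorem of [4, Section 4.4] states that

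$$\|u^N-\bar u\|_\infty^2\le \frac{c_0}{\min\{\lambda_1,\lambda_2\}-c_0}\,W_2^2(\mu_N,\rho^{\rm in}) \tag{1.1}$$

for regularisation parameters $\lambda_1,\lambda_2>c_0$, where $\mu_N$ is the initial empirical measure.

Three questions are left open by (1.1). First, $c_0$ contains the Lipschitz constant of the adjoint state, and hence that of the optimal transport map to $\rho_{\rm des}$. For a positive initial density this constant is infinite for every line pattern (Remark 2.2). Second, the discretisation of $\rho_{\rm des}$ is not accounted for. Third, for independent samples of a positive Lipschitz density, the right-hand side has expectation of order $\log N/N$ [1, 2].

We address all three. Theorem 5.2 gives

$$\mathbb E\|u^N-\bar u\|_U^2\le C/N$$

in the norm of the control space, with both measures sampled and with no regularity assumption on $\rho_{\rm des}$. Large regularisation parameters are replaced by a quadratic growth condition, which they imply uniformly in the target. If the constraints are inactive, $\sqrt N(u^N-\bar u)$ has a Gaussian limit. In return we ask more of the remaining data than [4]: the force is smooth, the controls lie in a space compactly embedded in $C^4$, and the initial density is positive and Lipschitz.

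The closest results on fluctuations come from statistical optimal transport. González-Sanz, Mordant and Sheng [13] and Kono [16] prove central limit theorems for potentials and their functionals in dimensions two and three. There the absolutely continuous marginal is known exactly and the population problem is regular. Feng and Mordant [10] determine the fluctuations of the matching cost for the uniform measure. In our problem both marginals are atomic, the limiting map may be discontinuous, and the control may be infinite-dimensional.

The main difficulty is that the empirical cost contains a matching term, which can be of order $\log N/N$, whereas the minimiser is determined by cost differences of order $1/N$. We show that this term hardly depends on the control. To this end we compose a small displacement of the particles with a measure-preserving flow, so that the transport plan stays almost optimal. Concavity controls the effect of the composed displacement, and an inequality of Efron–Stein type controls the effect of the flow.

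Section 2 describes the control problems. In Section 3 we expand the macroscopic Wasserstein cost with errors that are uniform in the target, and in Section 4 we treat its discretisation. The convergence theorem is proved in Section 5, and Section 6 concludes.

## 2. Description of the problem

### 2.1. Interaction forces and controls

Let $\Omega=\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Functions and vector fields on $\Omega$ are identified with periodic ones on $\mathbb R^2$. A control $u=(\theta,\eta)\in U=\mathcal H\times\mathcal H$ consists of an angle and a force scaling, and the admissible set is

$$U_{\rm ad}=\{(\theta,\eta)\in U:\eta_{\min}\le\eta\le\eta_{\max}\}.$$

**Assumption 1.** The force satisfies $\bar F\in C^\infty(\Omega\times\mathbb R^2;\mathbb R^2)$. The Hilbert space $\mathcal H$ is compactly embedded in $C^4(\Omega)$. The initial datum $\rho^{\rm in}$ is a strictly positive Lipschitz probability density.

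Examples for $\mathcal H$ are $H^s(\Omega)$ with $s>5$ and the space of constants used in the simulations of [4]. The forces of [4] are covered after a smooth cut-off and a smoothing at the origin.

### 2.2. State model

For a fixed horizon $T>0$, the macroscopic and the particle model are

$$\partial_t\rho+\operatorname{div}\Big(\rho\int_\Omega\bar F(x-y,u(x))\,d\rho(y)\Big)=0, \tag{2.1}$$

$$\dot x_i=\frac1N\sum_{j=1}^N\bar F(x_i-x_j,u(x_i)),\qquad x_i(0)=X_i. \tag{2.2}$$

Both are described by characteristics. For an initial measure $\mu\in\mathcal P(\Omega)$, let $Y$ solve

$$\dot Y_t(x)=\int_\Omega\bar F\big(x+Y_t(x)-y-Y_t(y),\,u(x+Y_t(x))\big)\,d\mu(y),\qquad Y_0=0, \tag{2.3}$$

and put $\Phi^{u,\mu}=\mathrm{id}+Y_T$. With $\mu_N=\frac1N\sum_i\delta_{X_i}$, the terminal states are

$$\rho_T(u)=\Phi^{u,\rho^{\rm in}}_\#\rho^{\rm in},\qquad \rho^N_T(u)=\Phi^{u,\mu_N}_\#\mu_N.$$

We write $\|\cdot\|_*$ for the norm of $(C^2(\Omega))^*$, so that $\|\mu-\mu'\|_*\le W_1(\mu,\mu')$.

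**Lemma 2.1.** *Let Assumption 1 hold and let $U_0\subset U$ be bounded, closed and convex. The map $(u,\mu)\mapsto\Phi^{u,\mu}-\mathrm{id}\in C^2$ extends to a twice continuously differentiable map on a neighbourhood of $U_0\times\mathcal P(\Omega)$ in $C^4\times(C^2)^*$. Its first two derivatives are bounded and uniformly continuous on $U_0\times\mathcal P(\Omega)$. On this set the maps $\Phi^{u,\mu}$ and their inverses are bounded in $C^2$. Moreover, there is $M\ge2$ such that every $\rho=\rho_T(u)$ with $u\in U_0$ satisfies*

$$M^{-1}\le\rho\le M,\qquad \operatorname{Lip}\rho\le M. \tag{2.4}$$

*Proof.* The composition $(Y,u)\mapsto u\circ(\mathrm{id}+Y)$ is twice continuously differentiable from $C^2\times C^4$ to $C^2$. Superposition with $\bar F$ is smooth on the Banach algebra of functions of $(x,y)$ with continuous derivatives $\partial_x^a\partial_y^b$, $|a|,|b|\le2$. The pairing of this algebra with $\mu\in(C^2)^*$ is bounded and bilinear with values in $C^2$. Thus (2.3) is an ordinary differential equation in $C^2$ whose right-hand side is twice continuously differentiable in $(Y,u,\mu)$.

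For $\mu\in\mathcal P(\Omega)$ the equation is globally Lipschitz in $C^0$. Its solution gives the flow of a velocity field in $C([0,T];C^4)$, bounded uniformly for $u\in U_0$. This yields existence in $C^2$ on $[0,T]$, the bounds on the flow and its inverse, and (2.4) by a change of variables. The other claims follow from differentiable dependence on parameters and the compactness of $U_0\times\mathcal P(\Omega)$ in $C^4\times(C^2)^*$. ∎

### 2.3. Optimal control problems

Let $\rho_{\rm des}\in\mathcal P(\Omega)$ be arbitrary. Fix $\lambda_1,\lambda_2>0$ and $u_{\rm ref}=(\theta_{\rm ref},\eta_{\rm ref})\in U_{\rm ad}$. We write $\lambda=\min\{\lambda_1,\lambda_2\}$, $\mathcal W=\frac12W_2^2$ and

$$J_{\rm reg}(u)=\frac{\lambda_1}2\|\theta-\theta_{\rm ref}\|_{\mathcal H}^2+\frac{\lambda_2}2\|\eta-\eta_{\rm ref}\|_{\mathcal H}^2.$$

**Problem 1.** Minimise $J(u)=\mathcal W(\rho_T(u),\rho_{\rm des})+J_{\rm reg}(u)$ over $U_{\rm ad}$.

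**Problem 2.** Given $\rho_{\rm des}^N=\frac1N\sum_i\delta_{y_i}$, minimise $J^N(u)=\mathcal W(\rho^N_T(u),\rho^N_{\rm des})+J_{\rm reg}(u)$ over $U_{\rm ad}$.

We use the same normalisation and the same penalty in both problems, as in the rescaled optimality conditions that are compared in [4].

Since $\mathcal W\le1/4$, any control that is at least as good as $u_{\rm ref}$ satisfies $\|u-u_{\rm ref}\|_U\le(2\lambda)^{-1/2}$. We therefore fix

$$U_0=\big\{u\in U_{\rm ad}:\|u-u_{\rm ref}\|_U\le\max\{1,\lambda^{-1/2}\}\big\}.$$

Both costs are weakly lower semicontinuous on $U_0$, so minimisers $\bar u$ and $u^N$ exist. We say that $J$ has *quadratic growth* with constant $\kappa>0$ if

$$J(u)-J(\bar u)\ge\kappa\|u-\bar u\|_U^2\qquad\text{for all }u\in U_0. \tag{2.5}$$

**Remark 2.2.** The terminal adjoint state in [4] is the displacement of the optimal map from $\rho_T(\bar u)$ to $\rho_{\rm des}$. If it is continuous, the map is homotopic to the identity and hence surjective. Since $\rho_T(\bar u)$ has full support, so does $\rho_{\rm des}$. Under Assumption 1, the constant in (1.1) is therefore infinite whenever the pattern leaves an open set empty.

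**Remark 2.3.** Condition (2.5) holds for large $\lambda$ by Proposition 5.1. For every target it also holds for a dense set of parameters $(\lambda_1,\lambda_2,u_{\rm ref})$. Indeed, adding $\frac\varepsilon2\|u-\bar u\|_U^2$ to $J$ enforces quadratic growth. Up to an additive constant, this replaces $\lambda_i$ by $\lambda_i+\varepsilon$ and moves $u_{\rm ref}$ by $O(\varepsilon)$ within $U_{\rm ad}$.

## 3. The Wasserstein cost in the macroscopic setting

In this section and the next, $\rho$ is a probability density satisfying (2.4) and $\nu\in\mathcal P(\Omega)$ is arbitrary. All constants depend only on $M$. This includes an exponent $\alpha\in(0,1/2]$, which we decrease finitely many times in this section. The norms $\|\cdot\|_p$ refer to Lebesgue measure.

### 3.1. Stability of the potentials

This subsection uses only the upper and lower bounds on $\rho$.

Let $\mathcal C$ be the set of periodic functions $\psi$ with mean zero such that $|x|^2/2-\psi$ is convex. It is compact in $C(\Omega)$, and its elements satisfy $|\psi|\le1$ and $\operatorname{Lip}\psi\le1$. The matrix measure $A_\psi=I-D^2\psi$ is positive semidefinite, with $\int_\Omega\operatorname{tr}A_\psi=2$.

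We denote by $\nabla\psi$ a Borel selection of the superdifferential, and set $\psi^c(y)=\inf_{x\in\mathbb R^2}\{\frac12|x-y|^2-\psi(x)\}$. For every $x$,

$$\psi^c(x-\nabla\psi(x))=\tfrac12|\nabla\psi(x)|^2-\psi(x). \tag{3.1}$$

The duality gap is

$$\mathcal E(\psi;\mu,\nu)=\mathcal W(\mu,\nu)-\int\psi\,d\mu-\int\psi^c\,d\nu\ge0.$$

By Kantorovich duality it vanishes for some $\psi\in\mathcal C$, called a *potential* of $(\mu,\nu)$. If $\mu$ is absolutely continuous, then $\mathrm{id}-\nabla\psi$ is the unique optimal map and $\mathcal W(\mu,\nu)=\frac12\int|\nabla\psi|^2d\mu$, see [8]. In particular $(\rho,\nu)$ has a unique potential $\phi$. We put

$$\mathcal T=\mathrm{id}-\nabla\phi,\qquad \mathsf B(x,z)=\tfrac12|z|^2-\phi(x+z)+\phi(x)+z\cdot\nabla\phi(x).$$

Let $\omega_r^\psi(x)\le2$ be the diameter of the set of all supergradients of $\psi$ on the closed disc $B_r(x)$. The following estimate takes the place of a Lipschitz bound on $\mathcal T$. It is a periodic version of an estimate of Carlier, Delalande and Mérigot [7].

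**Lemma 3.1.** *For $\psi\in\mathcal C$ and $r>0$ we have $\|\omega_r^\psi\|_1\le Cr$.*

*Proof.* Fix $x$ and let $f\ge0$ be $|\cdot|^2/2-\psi$ minus a supporting affine function at $x$. By convexity and the sub-mean value property, the subgradients of $f$ on $B_r(x)$ are bounded by

$$\frac1r\sup_{B_{2r}(x)}f\le\frac4r\operatorname*{avg}_{B_{4r}(x)}f=\frac4r\Big(4r^2+\psi(x)-\operatorname*{avg}_{B_{4r}(x)}\psi\Big).$$

Thus $\omega_r^\psi(x)$ is at most $2r$ plus twice this quantity. Integration in $x$ gives the claim. ∎

We call $(\mu,\nu')$ *$r$-close* to $(\rho,\nu)$ if $W_\infty(\mu,\rho)\le r$ and $\nu'=\mathcal T_\#\mu'$ for some $\mu'$ with $W_\infty(\mu',\rho)\le r$. Part (i) of the next lemma is a variant of Mérigot's coercivity estimate [20].

**Lemma 3.2.** *(i) Let $\psi\in\mathcal C$, let $p$ be a bounded Borel vector field, and set $g(x)=\frac12|p(x)|^2-\psi(x)-\psi^c(x-p(x))$. Then $g\ge0$ and $\|\nabla\psi-p\|_1^2\le C\|g\|_1$.*

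*(ii) If $(\mu,\nu')$ is $r$-close to $(\rho,\nu)$ and $\psi$ is any potential of $(\mu,\nu')$, then*

$$\mathcal E(\phi;\mu,\nu')\le Cr^2,\qquad W_1(\nu',\nu)+\|\nabla\psi-\nabla\phi\|_1+\|\psi-\phi\|_2\le Cr.$$

*Proof.* (i) For every $z$ we have $\psi^c(x-p)\le\frac12|p+z|^2-\psi(x+z)$. Taking $z=0$ gives $g\ge0$. Taking $z$ of length $s$ in the direction of $\nabla\psi(x)-p(x)$ gives

$$g(x)\ge s|\nabla\psi(x)-p(x)|-s\,\omega_s^\psi(x)-s^2/2.$$

We integrate, use Lemma 3.1 and optimise in $s$.

(ii) Choose random points $x$, $x+a$, $x+a'$ with laws $\rho,\mu,\mu'$ and $|a|,|a'|\le r$. The coupling $(x+a,\mathcal T(x+a'))$ and (3.1) give

$$\mathcal E(\phi;\mu,\nu')\le\mathbb E\,\mathsf B(x+a',a-a')\le\int(2r^2+2r\omega_r^\phi)\,d\rho\le Cr^2.$$

Similarly, $W_1(\nu',\nu)\le\int(r+\omega_r^\phi)\,d\rho\le Cr$.

Let $\phi'$ be the potential of $(\rho,\nu')$. This pair is also $r$-close to $(\rho,\nu)$, so (i) with $p=\nabla\phi'$ yields $\|\nabla\phi-\nabla\phi'\|_1^2\le C\mathcal E(\phi;\rho,\nu')\le Cr^2$. Moreover,

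$$\mathcal E(\psi;\rho,\nu')+\mathcal E(\phi';\mu,\nu')=\int(\psi-\phi')\,d(\mu-\rho)\le r\int\big(|\nabla\psi-\nabla\phi'|+\omega_r^\psi+\omega_r^{\phi'}\big)\,d\rho.$$

By (i), the left-hand side is at least $C^{-1}\|\nabla\psi-\nabla\phi'\|_1^2$. Hence $\|\nabla\psi-\nabla\phi'\|_1\le Cr$. The $L^2$ bound follows from the two-dimensional Sobolev–Poincaré inequality $\|f-\int f\|_2\le C\|\nabla f\|_1$. ∎

For continuous vector fields $w$ we define

$$\Gamma_{\mu,\nu'}(w)=\mathcal W((\mathrm{id}+w)_\#\mu,\nu')-\mathcal W(\mu,\nu')-\int w\cdot\nabla\phi\,d\mu,\qquad \Gamma=\Gamma_{\rho,\nu}.$$

**Lemma 3.3.** *The functional $w\mapsto\Gamma_{\mu,\nu'}(w)-\frac12\int|w|^2d\mu$ is concave. If $(\mu,\nu')$ is $r$-close to $(\rho,\nu)$, then*

$$|\Gamma_{\mu,\nu'}(w)|\le C(r+\|w\|_\infty)^2,$$

$$|\Gamma_{\mu,\nu'}(w)-\Gamma_{\mu,\nu'}(w')|\le C(r+\|w\|_\infty+\|w'\|_\infty)\|w-w'\|_\infty.$$

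*Proof.* The cost $\mathcal W((\mathrm{id}+w)_\#\mu,\nu')$ is the infimum of $\frac12\mathbb E|p+w(x)|^2$ over random pairs $(x,p)$ with $p$ bounded, $x\sim\mu$ and $x-p\sim\nu'$. After subtraction of $\frac12\int|w|^2d\mu$ it is an infimum of affine functionals, hence concave.

With $s=\|w\|_\infty$, duality and Lemmas 3.1 and 3.2 give

$$\Gamma_{\mu,\nu'}(w)\ge-\mathcal E(\phi;\mu,\nu')+\int\big(\phi(x+w)-\phi-w\cdot\nabla\phi\big)d\mu\ge-Cr^2-s\int\omega^\phi_{r+s}\,d\rho\ge-C(r+s)^2.$$

The upper bound follows from $\Gamma_{\mu,\nu'}(w)+\Gamma_{\mu,\nu'}(-w)\le s^2$. Finally, a concave function bounded by $CR^2$ on a ball of radius $2R$ has Lipschitz constant $O(R)$ on the concentric ball of radius $R$. We apply this with $R=r+\|w\|_\infty+\|w'\|_\infty$. ∎

### 3.2. The linearised transport problem

In this subsection $\rho$ and a vector field $j$ are smooth. We call $\psi\in\mathcal C$ *regular* if it is smooth and $A_\psi>0$. For such $\psi$, let

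$$Q(\psi,\rho,j)=\min\Big\{\int\rho^{-1}\,k\cdot A_\psi k\,dx:\ k\text{ smooth},\ \operatorname{div}k=\operatorname{div}j\Big\}.$$

The minimiser is $k=\rho\sigma$, where $\sigma=A_\psi^{-1}\nabla f$ and $f$ is a periodic solution of $\operatorname{div}(\rho A_\psi^{-1}\nabla f)=\operatorname{div}j$. The competitors $j$ and $k+j'-j$ show that

$$Q(\psi,\rho,j)\le C,\qquad |Q(\psi,\rho,j)-Q(\psi,\rho',j')|\le C(\|\rho-\rho'\|_\infty+\|j-j'\|_\infty). \tag{3.2}$$

Here $C$ depends only on upper and lower bounds for the densities and on the supremum norms of $j$ and $j'$.

The quantity $Q$ appears in the second variation of the Wasserstein distance between regular densities [6]. We need estimates that do not depend on the ellipticity of $A_\psi$. They rest on a Bochner identity; see [14, 15] for related uses of such identities in optimal transport.

**Lemma 3.4.** *Let $\rho$ satisfy (2.4), let $\|j\|_{C^1}\le3M$, and write $Q(\psi)=Q(\psi,\rho,j)$. For regular $\psi,\psi'$,*

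$$|Q(\psi)-Q(\psi')|\le C\|\psi-\psi'\|_\infty^\alpha. \tag{3.3}$$

*For $0<\delta\le1/2$ there is a smooth field $k$ with $\operatorname{div}k=\operatorname{div}j$ and*

$$\|k\|_{C^1}\le C\delta^{-3},\qquad \int\rho^{-1}k\cdot A_\psi k\le Q(\psi)+C\delta^\alpha. \tag{3.4}$$

*Proof.* Write $A=A_\psi$ and $\|a\|_A^2=\int a\cdot Aa\,dx$. Let $\mathcal V$ be the space of fields $A^{-1}\nabla f$ with $f$ smooth and periodic.

*Step 1: an $L^2$ estimate on $\mathcal V$.* For smooth $V$ and $\sigma$, put $G=e^V\operatorname{div}(e^{-V}\sigma)$. Direct differentiation gives

$$\sum_{a,b}\partial_a\partial_b(e^{-V}\sigma_a\sigma_b)=e^{-V}\Big(\operatorname{tr}\big((D\sigma)^2\big)+\sigma\cdot D^2V\sigma+G^2+2\sigma\cdot\nabla G\Big). \tag{3.5}$$

Let $\sigma=A^{-1}\nabla f\in\mathcal V$. Since $A$ is a Hessian, the matrix $A\,D\sigma=D^2f-(\sigma\cdot\nabla)A$ is symmetric. Hence $D\sigma$ has real eigenvalues, and $\operatorname{tr}((D\sigma)^2)\ge0$.

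Take $V=0$, so that $G=\operatorname{div}\sigma$. By Cauchy–Schwarz, $\|\nabla f\|_1\le\sqrt2\|\sigma\|_A$. The Sobolev–Poincaré inequality gives

$$\|\sigma\|_A^2=-\int fG\le C\|\sigma\|_A\|G\|_2.$$

Integrating (3.5) shows $\int\operatorname{tr}((D\sigma)^2)=\|G\|_2^2$. Testing (3.5) with $\psi$ then yields

$$\|\sigma\|_2^2-\|\sigma\|_A^2=\int\psi\big(\operatorname{tr}((D\sigma)^2)-G^2\big)-2\int G\,\sigma\cdot\nabla\psi\le2\|G\|_2^2+2\|G\|_2\|\sigma\|_2.$$

Consequently,

$$\|\sigma\|_2\le C\|\operatorname{div}\sigma\|_2\qquad\text{for all }\sigma\in\mathcal V. \tag{3.6}$$

*Step 2: adding ellipticity.* Let $P$ be the orthogonal projection of smooth fields onto $\mathcal V$ with respect to $\|\cdot\|_A$. It is characterised by $\operatorname{div}Pa=\operatorname{div}a$. The minimiser $\rho\sigma$ for $Q(\psi)$ satisfies $\sigma\in\mathcal V$, $P(\rho\sigma)=Pj$ and $\|\sigma\|_A\le C$. Define

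$$\sigma_0=0,\qquad\sigma_{n+1}=\sigma_n+M^{-1}P(j-\rho\sigma_n).$$

Then $\sigma_{n+1}-\sigma=P\big((1-\rho/M)(\sigma_n-\sigma)\big)$, so $\|\sigma_n-\sigma\|_A\le Cq^n$ with $q=1-M^{-2}$. Also

$$\operatorname{div}\sigma_{n+1}=(1-\rho/M)\operatorname{div}\sigma_n+M^{-1}(\operatorname{div}j-\nabla\rho\cdot\sigma_n).$$

By (3.6) and induction, $\|\sigma_n\|_2\le C_1^n$ for some $C_1=C_1(M)>1$.

The fields $k_n=\rho\sigma_n+M(\sigma_{n+1}-\sigma_n)$ have divergence $\operatorname{div}j$. They satisfy $\|k_n-\rho\sigma\|_A\le Cq^n$ and $\|k_n\|_2\le CC_1^n$. Since $A_{(1-s)\psi}=(1-s)A+sI$, we obtain for $0<s\le1/2$

$$(1-s)Q(\psi)\le Q((1-s)\psi)\le Q(\psi)+Cq^n+CsC_1^{2n}.$$

Choosing the largest $n$ with $C_1^{2n}\le s^{-1/2}$ gives

$$|Q((1-s)\psi)-Q(\psi)|\le Cs^\alpha. \tag{3.7}$$

*Step 3: proof of (3.3).* Let $\chi_s$ be a standard even mollifier at scale $s$. Put $\rho_s=\rho*\chi_s=e^{-V}$ and $j_s=j*\chi_s$, and let $\rho_s\sigma$ be the minimiser for $Q((1-s)\psi,\rho_s,j_s)$. Then $\|\sigma\|_2^2\le C/s$.

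In (3.5) we now have $G=\rho_s^{-1}\operatorname{div}j_s$ and $\|D^2V\|_\infty+\|\nabla G\|_\infty\le C/s$. The trace term is nonnegative, so the negative part of the function (3.5) has integral at most $Cs^{-2}$. This function has mean zero, so its $L^1$ norm is also at most $Cs^{-2}$. Using $\rho_s\sigma$ as a competitor and integrating by parts twice, we find

$$Q((1-s)\psi',\rho_s,j_s)\le Q((1-s)\psi,\rho_s,j_s)+Cs^{-2}\|\psi-\psi'\|_\infty.$$

By (3.2) and (3.7), $Q(\psi')-Q(\psi)\le Cs^\alpha+Cs^{-2}\|\psi-\psi'\|_\infty$. We take $s=\min\{1/2,\|\psi-\psi'\|_\infty^{1/3}\}$ and exchange the roles of $\psi$ and $\psi'$.

*Step 4: proof of (3.4).* Let $k'$ be the minimiser for $\psi'=(1-\delta)\psi*\chi_\delta$. Then $\|k'\|_2^2\le C/\delta$. The field

$$k=k'*\chi_\delta+j-j*\chi_\delta$$

has the required divergence and $C^1$ bound. By Jensen's inequality and (2.4),

$$\int\rho^{-1}(k'*\chi_\delta)\cdot A(k'*\chi_\delta)\le(1+C\delta)\int\rho^{-1}k'\cdot(A*\chi_\delta)k'\le\frac{1+C\delta}{1-\delta}\,Q(\psi').$$

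Since $\|j-j*\chi_\delta\|_A+\|\psi'-\psi\|_\infty\le C\delta$, the claim follows from (3.3). ∎

### 3.3. Expansion of the cost and of the potentials

We return to general $\rho$ and $\nu$. For $\|w\|_{C^1}\le1$ and $|t|\le1/2$, let $\rho_t=(\mathrm{id}+tw)_\#\rho$, and let $\phi_t$ be the potential of $(\rho_t,\nu)$. From now on $t$ is a perturbation parameter and not the time in (2.1). The densities $\rho_t$ are uniformly bounded above and below. By Lemma 3.2,

$$\|\nabla\phi_t-\nabla\phi\|_1+\|\phi_t-\phi\|_2\le C|t|\,\|w\|_\infty. \tag{3.8}$$

**Proposition 3.5.** *(i) There is a quadratic form $\Gamma_2$ on $C^1(\Omega;\mathbb R^2)$ with $|\Gamma_2(w)|\le C\|w\|_\infty^2$ and*

$$|\Gamma(w)-\tfrac12\Gamma_2(w)|\le C\|w\|_{C^1}^{2+\alpha}\qquad\text{for }\|w\|_{C^1}\le1/2.$$

*(ii) There is $\tau_0>0$ with the following property. Let $\|w\|_{C^1}\le1$, $0<\tau\le\tau_0$ and $K=\tau^{-1/20}$. Then there is a field $\sigma$ with $\|\sigma\|_{W^{1,\infty}}\le CK$ such that the flow $Z_t$ of $\sigma-w$ preserves $\rho$. For $|t|\le\tau$, the fields $z_t=(\mathrm{id}+tw)\circ Z_t-\mathrm{id}$ satisfy*

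$$\|z_t\|_{W^{1,\infty}}\le CK|t|\le\tfrac12,\qquad\|z_t-t\sigma\|_\infty\le CK^2t^2, \tag{3.9}$$

$$0\le\tfrac12\int|z_t|^2d\rho-\Gamma(z_t)\le C\tau^\alpha t^2. \tag{3.10}$$

Inequality (3.10) says that it is almost optimal to send $x+z_t(x)$ to the old destination $\mathcal T(x)$.

*Proof.* Suppose first that $\rho,\nu,w$ are smooth, that $\nu>0$ and that $\|w\|_{C^1}\le1$. Then $\phi_t$ is regular [8], and it depends smoothly on $t$ by the implicit function theorem for the Monge–Ampère equation.

We have $\partial_t\rho_t+\operatorname{div}j_t=0$ with $j_t=\rho_t\,w\circ(\mathrm{id}+tw)^{-1}$, and $\|\rho_t-\rho\|_\infty+\|j_t-j_0\|_\infty\le C|t|$. The linearised Monge–Ampère equation [19] reads

$$\operatorname{div}(\rho_tA_{\phi_t}^{-1}\nabla\dot\phi_t)=\operatorname{div}j_t.$$

Therefore $Q_t:=Q(\phi_t,\rho_t,j_t)=\int\nabla\dot\phi_t\cdot j_t$, and $\|\nabla\dot\phi_t\|_1\le CQ_t^{1/2}\le C$.

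Since $\phi_t-\phi$ is 2-Lipschitz, (3.8) implies $\|\phi_t-\phi\|_\infty\le C|t|^{1/2}$. We use (3.2) to replace $(\rho_t,j_t)$ by $(\rho,j_0)$ and then apply (3.3). After decreasing $\alpha$, this gives $|Q_t-Q_0|\le C|t|^\alpha$. The function $e(t)=\mathcal E(\phi;\rho_t,\nu)$ satisfies

$$e'(t)=\int(\phi_t-\phi)\,\partial_t\rho_t=\int_0^t\!\!\int\nabla\dot\phi_s\cdot j_t\,dx\,ds=\int_0^tQ_s\,ds+O(t^2).$$

Hence $e(t)=\frac12t^2Q_0+O(|t|^{2+\alpha})$.

Let $z$ satisfy $(\mathrm{id}+z)_\#\rho=\rho_t$ and $\|z\|_{C^1}\le1/2$. By the definitions,

$$\tfrac12\int|z|^2d\rho-\Gamma(z)=\int\mathsf B(x,z(x))\,d\rho-e(t).$$

We insert $\mathsf B(x,z)=\int_0^1(1-s)\,z\cdot A_\phi(x+sz)z\,ds$ and change variables to $x+sz(x)$. The matrix paired with $A_\phi$ then differs from $\rho\,z\otimes z$ by at most $C\|z\|_{C^1}^3$. Since $\int\operatorname{tr}A_\phi=2$,

$$\tfrac12\int|z|^2d\rho-\Gamma(z)=\tfrac12\int z\cdot A_\phi z\,d\rho-\tfrac12t^2Q_0+O\big(\|z\|_{C^1}^3+|t|^{2+\alpha}\big). \tag{3.11}$$

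The choice $z=tw$ proves the expansion in (i), with $\Gamma_2(w)=Q(\phi,\rho,\rho w)+\int w\cdot D^2\phi\,w\,d\rho$. The bound on $\Gamma_2$ follows from Lemma 3.3.

For (ii), take $k$ from (3.4) with $\psi=\phi$, $j=\rho w$ and $\delta=\tau^{1/60}$, and put $\sigma=k/\rho$. Then $\operatorname{div}(\rho(\sigma-w))=0$, so $Z_t$ preserves $\rho$. For small $\tau_0$, Gronwall's inequality gives (3.9). By (3.4) and (3.9), the right-hand side of (3.11) for $z=z_t$ is at most $Ct^2(\delta^\alpha+K^3\tau+\tau^\alpha)$. This gives the upper bound in (3.10). The lower bound follows from the coupling $(x+z_t(x),\mathcal T(x))$.

For general data we convolve $\rho,\nu,w$ with the heat kernel and let the smoothing parameter tend to zero. All constants above are unchanged. By compactness and uniqueness, the potentials converge uniformly, so their gradients converge almost everywhere. Thus the values of $\Gamma$ converge along uniformly convergent fields. The uniform expansion in (i) then forces the quadratic forms $\Gamma_2$ to converge pointwise. For fixed $\tau$, a subsequence of the fields $\sigma$ converges uniformly, and so do the flows. All assertions pass to the limit. ∎

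We write $|f|_\mu$ for the standard deviation of $f$ under $\mu$. For $t\ne0$ and $z\in\{tw,z_t\}$, put

$$a_t^z=\frac{\phi_t\circ(\mathrm{id}+z)-\phi-z\cdot\nabla\phi}t,\qquad b_t=\frac{\phi_t^c-\phi^c}t.$$

**Lemma 3.6.** *For $\|w\|_{C^1}\le1$ there is $b[w]\in L^2(\nu)$ with mean zero and $|b[w]|_\nu\le C\|w\|_\infty$ such that, for $0<|t|\le\tau\le\tau_0$ and $z\in\{tw,z_t\}$,*

$$|b_t-b[w]|_\nu+|a_t^z+b[w]\circ\mathcal T|_\rho+\Big|\frac{\phi_t-\phi}t+b[w]\circ\mathcal T\Big|_\rho\le C\tau^\alpha.$$

*Proof.* Let $S_t=\mathrm{id}+z_t$, which is bi-Lipschitz, and set

$$g_t=\tfrac12|z_t+\nabla\phi|^2-\phi_t\circ S_t-\phi_t^c\circ\mathcal T.$$

Then $0\le g_t\le C$, and $\int g_t\,d\rho$ is the middle term of (3.10). In particular $\|g_t\|_2\le C\tau^{\alpha/2}|t|$. Lemma 3.2(i), applied with $\psi=\phi_t$ and $p=(z_t+\nabla\phi)\circ S_t^{-1}$, gives

$$\nabla\phi_t\circ S_t=\nabla\phi+z_t+\epsilon_t,\qquad\|\epsilon_t\|_1\le C\tau^{\alpha/2}|t|.$$

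The function $a_t^{z_t}$ has bounded variation, and in the sense of measures

$$t\nabla a_t^{z_t}=A_\phi z_t+(Dz_t)^\top z_t+(I+Dz_t)^\top\epsilon_t.$$

By (3.9), $\nabla a_t^{z_t}$ differs from $A_\phi\sigma$ by at most $C(\tau^{\alpha/2}+K^2\tau)\le C\tau^{\alpha/2}$ in total variation. The measure $A_\phi\sigma$ does not depend on $t$. Hence the Sobolev–Poincaré inequality gives

$$|a_t^{z_t}-a_{t'}^{z_{t'}}|_\rho\le C\tau^{\alpha/2}\qquad\text{for }0<|t|,|t'|\le\tau.$$

By (3.1), we have $b_t\circ\mathcal T+a_t^{z_t}=(\frac12|z_t|^2-g_t)/t$, which is $O(\tau^{\alpha/2})$ in $L^2$. Thus $|b_t-b_{t'}|_\nu\le C\tau^{\alpha/2}$. Since $b_t$ does not depend on $\tau$, it converges modulo constants as $t\to0$. We let $b[w]$ be the centred limit. This proves the estimates for $b_t$ and $a_t^{z_t}$.

For both choices of $z$,

$$\Big|a_t^z-\frac{\phi_t-\phi}t\Big|\le CK\big(\omega^{\phi_t}_{CK|t|}+|\nabla\phi_t-\nabla\phi|\big).$$

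The bracket is bounded and has integral at most $CK\tau$. The right-hand side therefore has $L^2$ norm at most $CK^{3/2}\tau^{1/2}\le C\tau^{1/4}$. This proves the remaining estimates. The bound on $b[w]$ now follows from (3.8). ∎

The limit defining $b[w]$ is two-sided. Thus $b$ extends to all $w\in C^1$, with $b[sw]=s\,b[w]$ for $s\in\mathbb R$. The exponent $\alpha$ is fixed from now on.

## 4. Discretisation of the Wasserstein cost

Let $x_1,\dots,x_N\sim\rho$ and $y_1,\dots,y_N\sim\nu$ be independent, with empirical measures $\rho_N$ and $\nu_N$. We assume $N\ge N_0(M)$ and put $r_N=N^{-1/2}(\log N)^{3/4}$.

We use the Leighton–Shor theorem [18] in the form of [12, Theorems 1.1 and 2.5]. For a density on the unit square, and hence on $\Omega$, that is bounded above and below by positive constants,

$$\mathbb P\big(W_\infty(\rho_N,\rho)>Cr_N\big)\le CN^{-3},$$

where $C$ depends only on these bounds.

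Without changing the law of the samples, we may write $y_i=\mathcal T(x_i')$ for a second independent sample $x_i'\sim\rho$. Then $(\rho_N,\nu_N)$ is $r$-close to $(\rho,\nu)$ for a random $r\le1$ with

$$\mathbb P(r>Cr_N)\le CN^{-3},\qquad\mathbb E\,r^4\le Cr_N^4. \tag{4.1}$$

The same construction applies to samples of $(\rho_t,\nu)$.

We write $\|\cdot\|_{\mathbb P}$ for the norm of $L^2(\mathbb P)$ and define

$$\Gamma_N=\Gamma_{\rho_N,\nu_N},\qquad\ell_N(w)=\int b[w]\,d(\nu_N-\mathcal T_\#\rho_N),\qquad\Delta_N=\Gamma_N-\Gamma-\ell_N.$$

### 4.1. Expansion in a fixed direction

**Proposition 4.1.** *There is $\beta>0$ such that, for $\|w\|_{C^1}\le1$ and $|t|\le N^{-1/5}$,*

$$\|\Delta_N(tw)\|_{\mathbb P}\le CN^{-1/2-\beta}\big(|t|+N^{-1/2}\big).$$

*Proof.* Let $\gamma=\alpha/20\le1/40$ and $\beta=\gamma/2$.

*Step 1: reduction to duality gaps.* For $0<|t|\le\tau\le\tau_0$ and $z\in\{tw,z_t\}$, put

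$$R^z=\mathcal E(\phi_t;(\mathrm{id}+z)_\#\rho_N,\nu_N),\qquad R^0=\mathcal E(\phi;\rho_N,\nu_N).$$

For both choices of $z$, the measure $(\mathrm{id}+z)_\#\rho_N$ is the empirical measure of an independent sample of $\rho_t$. Lemma 3.2 and (4.1) give

$$\|R^z\|_{\mathbb P}+\|R^0\|_{\mathbb P}\le Cr_N^2. \tag{4.2}$$

By the definitions,

$$\Gamma_N(z)-\Gamma(z)=R^z-R^0+t\int a_t^z\,d(\rho_N-\rho)+t\int b_t\,d(\nu_N-\nu).$$

Lemma 3.6 therefore yields

$$\|\Gamma_N(z)-\Gamma(z)-t\ell_N(w)-(R^z-R^0)\|_{\mathbb P}\le C\tau^\alpha|t|N^{-1/2}. \tag{4.3}$$

If $|t|\ge N^{-1/2+\gamma}$, the claim follows from (4.2) and (4.3) with $z=tw$ and $\tau=N^{-1/5}$.

In the remaining case $|t|\le N^{-1/2+\gamma}$ we fix $\tau=N^{-1/2+2\gamma}$. Then $r_N\le\tau$ and $\tau^{2+\alpha}\le N^{-1-\alpha/4}$. By (4.3) it suffices to prove

$$\|R^{tw}-R^0\|_{\mathbb P}\le CN^{-1-\beta}. \tag{4.4}$$

*Step 2: comparison of $R^{z_t}$ and $R^0$.* By Lemma 3.3, the random function

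$$\Psi(s)=\Gamma_N(s\sigma)-\frac{s^2}2\int|\sigma|^2d\rho_N-s\,\ell_N(w)$$

is concave, and $\Psi(0)=0$. For $|s|\le\tau$, the difference $\Gamma_N(z_s)-\Gamma(z_s)-s\ell_N(w)-\Psi(s)$ equals

$$\big[\Gamma_N(z_s)-\Gamma_N(s\sigma)\big]+\Big[\frac{s^2}2\int|\sigma|^2d\rho-\Gamma(z_s)\Big]+\frac{s^2}2\int|\sigma|^2d(\rho_N-\rho).$$

In $L^2(\mathbb P)$, the first term is $O(K^3\tau^3)$ by Lemma 3.3 and (3.9). The second is $O(\tau^{2+\alpha}+K^3\tau^3)$ by (3.9) and (3.10). The third is $O(K^2\tau^2N^{-1/2})$. Together with (4.3), this gives

$$\|R^{z_s}-R^0-\Psi(s)\|_{\mathbb P}\le C\tau^{2+\alpha}.$$

Concavity implies $|\Psi(t)|\le\frac{|t|}\tau(|\Psi(\tau)|+|\Psi(-\tau)|)$. Using (4.2) at $s=\pm\tau$, we obtain

$$\|R^{z_t}-R^0\|_{\mathbb P}\le CN^{-\gamma}r_N^2+C\tau^{2+\alpha}\le CN^{-1-\beta}. \tag{4.5}$$

*Step 3: comparison of $R^{z_t}$ and $R:=R^{tw}$.* On $L^2(\rho^{\otimes N}\otimes\nu^{\otimes N})$, let $\mathsf Z_i$ be the unitary operator that replaces $x_i$ by $Z_t(x_i)$. Let $\Pi_i$ be the projection that integrates out $x_i$. Then $R^{z_t}=\mathsf Z_1\cdots\mathsf Z_NR$ and $\Pi_i(I-\mathsf Z_i)=0$, and $\Pi_i$ commutes with every $\mathsf Z_j$. Telescoping and the symmetry of $R$ give

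$$\begin{aligned}\|R-R^{z_t}\|_{\mathbb P}^2&=2\sum_{i=1}^N\big\langle R,\mathsf Z_1\cdots\mathsf Z_{i-1}(I-\mathsf Z_i)R\big\rangle\\&=2\sum_{i=1}^N\big\langle(I-\Pi_i)R,\mathsf Z_1\cdots\mathsf Z_{i-1}(I-\mathsf Z_i)R\big\rangle\\&\le2N\,\|(I-\Pi_1)R\|_{\mathbb P}\,\|(I-\mathsf Z_1)R\|_{\mathbb P}.\end{aligned} \tag{4.6}$$

As in del Barrio and Loubes [9], we control the effect of changing one point by potentials. Let $\zeta_i=x_i+tw(x_i)$, with empirical measure $\mu$. Choose a potential $\psi$ of $(\mu,\nu_N)$ as a Borel function of these two measures, and put $f=\psi-\phi_t$. Primes denote the same objects after $\zeta_1$ is replaced by $\zeta_1'$. Duality gives

$$f(\zeta_1')-f(\zeta_1)\le N(R'-R)\le f'(\zeta_1')-f'(\zeta_1). \tag{4.7}$$

Let $r$ now be the radius in (4.1) for the pair $(\rho_t,\nu)$. Lemma 3.2 gives $\|f\|_2+\|\nabla f\|_1\le Cr$. Since $f$ is 2-Lipschitz, $\int f^2d(\mu+\rho_t)\le Cr^2$.

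First let $\zeta_1'$ be an independent copy of $\zeta_1$. By exchangeability and independence,

$$\mathbb Ef(\zeta_1)^2=\mathbb E\int f^2d\mu,\qquad \mathbb Ef(\zeta_1')^2=\mathbb E\int f^2d\rho_t.$$

The same holds for $f'$ with the two points exchanged. Thus (4.7) implies

$$\|(I-\Pi_1)R\|_{\mathbb P}\le Cr_N/N.$$

Next let $\zeta_1'=x_1+z_t(x_1)$. The modified sample has the same law as the original one, and $|\zeta_1'-\zeta_1|\le s:=CK\tau$. Put $o_sf(x)=\sup_{|z|\le s}|f(x+z)-f(x)|$. Then $o_sf\le2s$, and for $|x-x'|\le r$,

$$o_sf(x)\le s\big(|\nabla f|+\omega_{r+s}^\psi+\omega_{r+s}^{\phi_t}\big)(x').$$

Hence $\int(o_sf)^2d\mu\le Cs^2(r+s)$. By (4.7), $N|R'-R|\le o_sf(\zeta_1)+o_sf'(\zeta_1')$. Exchangeability and $r_N\le s$ give

$$\|(I-\mathsf Z_1)R\|_{\mathbb P}\le Cs^{3/2}/N.$$

Since $\tau\le N^{-9/20}$, we have $s=C\tau^{19/20}\le CN^{-0.42}$. Now (4.6) yields

$$\|R-R^{z_t}\|_{\mathbb P}^2\le Cr_Ns^{3/2}/N\le CN^{-2.1}.$$

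Together with (4.5), this proves (4.4). ∎

### 4.2. Uniform expansion

The displacement produced by $u^N$ depends on the samples. We therefore need an estimate that holds for all directions at once.

**Lemma 4.2.** *The map $w\mapsto b[w]$ is linear. There is a centred $\mathbf b\in L^2(\nu;H^{-3/2})$, of norm at most $C$, such that $\langle\mathbf b,w\rangle=b[w]$ in $L^2(\nu)$ for every $w\in C^2$.*

*Proof.* By homogeneity it suffices to prove additivity when $w$, $w'$ and $w+w'$ lie in the unit ball of $C^1$. On their span, the concave functional $\Gamma_N(v)-\frac12\int|v|^2d\rho_N$ has a linear majorant $L$. Evaluating at $\pm tv$ and using $|\Gamma(tv)|\le Ct^2$, we get for each of the three fields $v$

$$|L(v)-\ell_N(v)|\le Ct+t^{-1}\big(|\Delta_N(tv)|+|\Delta_N(-tv)|\big).$$

For $t=N^{-1/2-\beta/2}$, Proposition 4.1 gives

$$\|\ell_N(w+w')-\ell_N(w)-\ell_N(w')\|_{\mathbb P}\le CN^{-1/2-\beta/2}.$$

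The left-hand side equals $\sqrt{2/N}\,|b[w+w']-b[w]-b[w']|_\nu$. Letting $N\to\infty$ proves additivity.

The real trigonometric orthonormal basis $(e_k)$ of $H^{3/2}(\Omega;\mathbb R^2)$ satisfies $\sum_k\|e_k\|_\infty^2<\infty$. By Lemma 3.6, the series $\mathbf b=\sum_kb[e_k]\langle e_k,\cdot\rangle_{H^{3/2}}$ converges in $L^2(\nu;H^{-3/2})$. It represents $b$ because the Fourier series of $w\in C^2$ converges in $H^{3/2}$ and uniformly. ∎

From now on $\ell_N$ is regarded as a random element of $H^{-3/2}$. It satisfies $\mathbb E\|\ell_N\|_{H^{-3/2}}^2\le C/N$.

**Proposition 4.3.** *Let $\varepsilon_N=(\log N)^{-7/8}$. There are random variables $\Theta_N$ with $\mathbb E\,\Theta_N^2\le CN^{-1}(\log N)^{-1/4}$ such that, almost surely,*

$$|\Delta_N(w)|\le\Theta_N\delta+C\varepsilon_N\delta^2\qquad\text{for all $w$ with }\ \delta:=\|w\|_{C^2}+N^{-1/2}\le\tfrac12N^{-1/5}.$$

*Proof.* In two dimensions, the unit ball of $C^2$ contains an $\varepsilon_N$-net $(w_i)$ for the supremum norm with at most $\exp(C/\varepsilon_N)$ elements [22, Theorem 2.7.1]. Let $t_k=2^kN^{-1/2}$, for $k\ge0$ with $t_k\le N^{-1/5}$. There are $N^{o(1)}$ pairs $(i,k)$. Bounding a maximum of squares by their sum, Proposition 4.1 gives

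$$\mathbb E\,\Theta_*^2\le CN^{-1-\beta},\qquad\Theta_*:=\max_{i,k}|\Delta_N(t_kw_i)|/t_k.$$

Given $w$, choose $t_k\in[\delta,2\delta]$ and $w_i$ with $\|w-t_kw_i\|_\infty\le\varepsilon_Nt_k$. Interpolation between $L^2$ and $H^2$ gives $\|w-t_kw_i\|_{H^{3/2}}\le C\varepsilon_N^{1/4}t_k$. Applying Lemma 3.3 to $\Gamma_N$ and $\Gamma$, we find

$$|\Delta_N(w)|\le\Theta_*t_k+C(r+t_k)\varepsilon_Nt_k+C\varepsilon_N^{1/4}\|\ell_N\|_{H^{-3/2}}\,t_k.$$

We set $\Theta_N=C(\Theta_*+\varepsilon_Nr+\varepsilon_N^{1/4}\|\ell_N\|_{H^{-3/2}})$ and note that $\varepsilon_N^2r_N^2=N^{-1}(\log N)^{-1/4}$. ∎

## 5. Convergence of the discrete optimal controls

Let Assumption 1 hold, and let $\bar u$ solve Problem 1. We apply the preceding sections with

$$\bar\Phi=\Phi^{\bar u,\rho^{\rm in}},\quad\rho=\rho_T(\bar u),\quad\nu=\rho_{\rm des},\quad\rho_N=\bar\Phi_\#\mu_N,\quad\nu_N=\rho^N_{\rm des}.$$

If the $X_i$ are independent, so are the points $\bar\Phi(X_i)$. The interaction between the particles and the change of control are both contained in the displacement

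$$w(h,m)=\big(\Phi^{\bar u+h,\rho^{\rm in}+m}-\bar\Phi\big)\circ\bar\Phi^{-1},\qquad m=\mu_N-\rho^{\rm in}.$$

Indeed, $\rho_T^N(\bar u+h)=(\mathrm{id}+w(h,m))_\#\rho_N$ and $\rho_T(\bar u+h)=(\mathrm{id}+w(h,0))_\#\rho$.

By Lemma 2.1, $w$ is twice differentiable with values in $C^2$. For $\bar u+h\in U_0$, the bounds on its derivatives and their moduli of continuity do not depend on $\rho_{\rm des}$. The same is true of $M$. We write $w_1=\partial_hw(0,0)$ and

$$D_N(h)=J^N(\bar u+h)-J^N(\bar u)-J(\bar u+h)+J(\bar u).$$

The penalties cancel, so that

$$\begin{aligned}D_N(h)={}&\Gamma_N(w(h,m))-\Gamma_N(w(0,m))-\Gamma(w(h,0))\\&+\int\big(w(h,m)-w(0,m)-w(h,0)\big)\cdot\nabla\phi\,d\rho_N+\int w(h,0)\cdot\nabla\phi\,d(\rho_N-\rho).\end{aligned} \tag{5.1}$$

Under (2.5), the inequality $J^N(u^N)\le J^N(\bar u)$ gives

$$\kappa\|u^N-\bar u\|_U^2\le-D_N(u^N-\bar u). \tag{5.2}$$

We first consider large regularisation parameters. The next statement verifies (2.5) and contains a deterministic counterpart of (1.1).

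**Proposition 5.1.** *Under Assumption 1 there is $c_0\ge1$, independent of $\lambda_1,\lambda_2$ and $\rho_{\rm des}$, such that the following holds for $\lambda>c_0$. The cost $J$ satisfies (2.5) with $\kappa=(\lambda-c_0)/2$. If Problem 2 is posed with arbitrary initial positions and with $\rho_{\rm des}$ in place of $\rho^N_{\rm des}$, then*

$$\|u^N-\bar u\|_U^2\le\frac{c_0}{\lambda-c_0}\,W_\infty^2(\mu_N,\rho^{\rm in}).$$

*If $\nabla\phi$ is Lipschitz, the same statement holds with $W_2$ in place of $W_\infty$ and with $c_0$ depending also on $\operatorname{Lip}\nabla\phi$.*

*Proof.* For $\lambda\ge1$ the set $U_0$ does not depend on $\lambda$. By Lemmas 2.1 and 3.3, $\mathcal W(\rho_T(\bar u+h),\nu)$ differs from an affine function of $h$ by at most $C\|h\|_U^2$. By minimality, the linear part of $J(\bar u+h)-J(\bar u)$ is nonnegative for $\bar u+h\in U_0$. Hence

$$J(\bar u+h)-J(\bar u)\ge(\lambda/2-C)\|h\|_U^2.$$

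Let $r=W_\infty(\mu_N,\rho^{\rm in})$. Then $\|m\|_*\le r$, and $(\rho_N,\nu)$ is $Cr$-close to $(\rho,\nu)$. The first line of (5.1) is $O(r^2+\|h\|_U^2)$ by Lemma 3.3. The second line is $O(r\|h\|_U)$ by Lemmas 2.1 and 3.1. The estimate follows from (5.2) for a sufficiently large $c_0$.

If $\nabla\phi$ is Lipschitz, then $\mathsf B(x,z)\le C|z|^2$. With $r=W_2(\mu_N,\rho^{\rm in})$, an optimal coupling gives $\mathcal E(\phi;\rho_N,\nu)\le Cr^2$. The proof of Lemma 3.3 then yields $|\Gamma_N(w)|\le C(r+\|w\|_\infty)^2$. The last integrand in (5.1) has Lipschitz constant $O(\|h\|_U)$, so the same argument applies. ∎

We can now state the main result.

**Theorem 5.2.** *Let Assumption 1 hold, let $\rho_{\rm des}\in\mathcal P(\Omega)$ be arbitrary, and suppose that the minimiser $\bar u$ of Problem 1 satisfies (2.5). Let $X_1,\dots,X_N\sim\rho^{\rm in}$ and $y_1,\dots,y_N\sim\rho_{\rm des}$ be independent, and let $u^N$ be a measurable choice of global minimiser of Problem 2.*

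*(i) For all $N\ge1$,*

$$\mathbb E\|u^N-\bar u\|_U^2\le\frac CN,$$

*where $C$ depends on $\rho_{\rm des}$ only through $\kappa$. In particular, for fixed $\lambda_1,\lambda_2>c_0$ the bound holds with one constant for all targets.*

*(ii) If in addition $\eta_{\min}<\bar\eta<\eta_{\max}$ on $\Omega$, then $\sqrt N(u^N-\bar u)$ converges in law in $U$ to a centred Gaussian.*

*(iii) In the setting of (ii), suppose that $\rho_{\rm des}=\rho_T(u_{\rm ref})$ and that the derivative of $u\mapsto\rho_T(u)$ at $u_{\rm ref}$, taken in the sense of distributions, is not zero. Then $\liminf_{N\to\infty}N\,\mathbb E\|u^N-\bar u\|_U^2>0$.*

*Proof.* *Step 1: expansion of $D_N$.* Put

$$\mathcal I(h,m)=\Gamma(w(h,m))+\int w(h,m)\cdot\nabla\phi\,d\rho.$$

By Lemma 2.1 and Proposition 3.5(i), $\mathcal I$ is the sum of a bounded linear form, a bounded quadratic form and a remainder $o(\|h\|_U^2+\|m\|_*^2)$, uniformly in $\rho_{\rm des}$. Let $\mathcal M$ be the mixed part of the quadratic form. Then

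$$\mathcal I(h,m)-\mathcal I(0,m)-\mathcal I(h,0)=\mathcal M(h,m)+o(\|h\|_U^2+\|m\|_*^2).$$

Define

$$\Lambda_N(w)=\ell_N(w)+\int w\cdot\nabla\phi\,d(\rho_N-\rho).$$

Point evaluations are bounded on $H^{3/2}$, and $C^2$ embeds into $H^{3/2}$. Independence and Lemma 4.2 therefore give

$$\mathbb E\|\Lambda_N\|_{H^{-3/2}}^2+\mathbb E\|m\|_*^2\le C/N.$$

Identity (5.1) becomes

$$D_N(h)=\mathcal I(h,m)-\mathcal I(0,m)-\mathcal I(h,0)+\Lambda_N\big(w(h,m)-w(0,m)\big)+\Delta_N(w(h,m))-\Delta_N(w(0,m)).$$

Let $\xi_N\in U$ be given by $\langle\xi_N,h\rangle_U=\mathcal M(h,m)+\Lambda_N(w_1h)$. It has the form

$$\xi_N=\frac1N\sum_{i=1}^N\big(\Xi_1(X_i)+\Xi_2(y_i)\big),\qquad\langle\Xi_2,h\rangle_U=b[w_1h], \tag{5.3}$$

where $\Xi_1$ and $\Xi_2$ are centred, $U$-valued, and have second moments at most $C$.

Write $\delta=\|h\|_U+\|m\|_*+N^{-1/2}$. In $C^2$ we have $w(h,m)-w(0,m)=w_1h+O(\delta^2)$. By Proposition 4.3, there is $c>0$ such that

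$$|D_N(h)-\langle\xi_N,h\rangle_U|\le\Theta_N'\delta+\varepsilon_N'\delta^2\qquad\text{whenever }\bar u+h\in U_0,\ \delta\le cN^{-1/5}. \tag{5.4}$$

Here $\Theta_N'=C\Theta_N+CN^{-1/5}\|\Lambda_N\|_{H^{-3/2}}$, and $\varepsilon_N'$ is deterministic. Both $N\,\mathbb E(\Theta_N')^2$ and $\varepsilon_N'$ tend to zero, uniformly in $\rho_{\rm des}$.

*Step 2: proof of (i).* Let $h^N=u^N-\bar u$, and consider the event $r\le Cr_N$ from (4.1). On this event

$$\|m\|_*\le W_1(\mu_N,\rho^{\rm in})\le Cr_N,\qquad W_1(\nu_N,\nu)\le Cr_N.$$

The cost $\mathcal W$ is Lipschitz with respect to $W_1$ in each argument, so $\sup_{U_0}|J^N-J|\le Cr_N$. By (5.2), $\|h^N\|_U\le Cr_N^{1/2}=o(N^{-1/5})$. For large $N$ we may therefore use (5.4) in (5.2):

$$\kappa\|h^N\|_U^2\le\|\xi_N\|_U\|h^N\|_U+\Theta_N'\delta+\varepsilon_N'\delta^2.$$

For large $N$, Young's inequality gives

$$\|h^N\|_U^2\le C\big(\|\xi_N\|_U^2+(\Theta_N')^2+\|m\|_*^2+N^{-1}\big).$$

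The right-hand side has expectation at most $C/N$. The complementary event has probability at most $CN^{-3}$. Since $U_0$ is bounded, this event and the finitely many small values of $N$ only affect the constant.

*Step 3: proof of (ii).* Now $\bar u$ is an interior point of $U_0$. The expansion of $\mathcal I(h,0)$ gives

$$J(\bar u+h)-J(\bar u)=\tfrac12\langle\mathsf Hh,h\rangle_U+o(\|h\|_U^2)$$

for a bounded self-adjoint operator $\mathsf H$, and $\mathsf H\ge2\kappa$ by (2.5).

Let $h^*=-\mathsf H^{-1}\xi_N$. Both $h^N$ and $h^*$ are $O_{\mathbb P}(N^{-1/2})$, and $\bar u+h^*\in U_0$ with probability tending to one. For $h\in\{h^N,h^*\}$, estimate (5.4) yields

$$J^N(\bar u+h)-J^N(\bar u)=\tfrac12\langle\mathsf Hh,h\rangle_U+\langle\xi_N,h\rangle_U+o_{\mathbb P}(N^{-1}).$$

The minimality of $u^N$ implies $\langle\mathsf H(h^N-h^*),h^N-h^*\rangle_U=o_{\mathbb P}(N^{-1})$. Hence

$$\sqrt N(u^N-\bar u)=-\mathsf H^{-1}\sqrt N\,\xi_N+o_{\mathbb P}(1).$$

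The space $U$ is separable because it embeds compactly into $C^4$. The central limit theorem in Hilbert spaces, applied to (5.3), gives a Gaussian limit with covariance

$$\mathsf H^{-1}\big(\operatorname{Cov}\Xi_1+\operatorname{Cov}\Xi_2\big)\mathsf H^{-1}.$$

*Step 4: proof of (iii).* Here $\bar u=u_{\rm ref}$, $\nu=\rho$ and $\phi=0$. By assumption there is $h$ such that $w=w_1h$ satisfies $\operatorname{div}(\rho w)\ne0$, and we may assume $\|w\|_{C^1}\le1$.

We have $(\mathrm{id}-\nabla\phi_t)_\#\rho_t=\rho$. Also $\|\nabla\phi_t\|_2\le CW_2(\rho_t,\rho)\le C|t|$ and $\|\rho_t-\rho\|_\infty\le C|t|$. For smooth $f$, Taylor expansion of the identity $\int f(x-\nabla\phi_t)\,d\rho_t=\int f\,d\rho$ gives

$$\int\nabla f\cdot w\,d\rho=-\int\frac{\phi_t}t\operatorname{div}(\rho\nabla f)\,dx+O(t).$$

If $b[w]=0$, the right-hand side tends to zero by Lemma 3.6, which contradicts $\operatorname{div}(\rho w)\ne0$. Thus $\operatorname{Cov}\Xi_2\ne0$, and the Gaussian limit is not zero. The claim follows from the lower semicontinuity of second moments under convergence in law. ∎

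**Remark 5.3.** In the setting of (iii), condition (2.5) holds for every $\lambda>0$ with $\kappa=\lambda/2$. For an explicit example, take constant controls, $0<\eta_{\min}<\eta_{\rm ref}<\eta_{\max}$, and

$$\bar F(d,(\theta,\eta))=\eta\,(\sin2\pi d_1,0),\qquad\rho^{\rm in}(x)=1+\tfrac12\cos2\pi x_1.$$

Changing $\eta$ rescales time, so $\partial_\eta\rho_T=(T/\eta)\,\partial_t\rho|_{t=T}$. This is not zero, because $\rho^{\rm in}$ is not stationary and (2.1) has unique solutions backwards in time. Hence the rate in (i) cannot be improved under the assumptions of the theorem.

## 6. Conclusion

For smooth forces and controls, a positive Lipschitz initial density and a cost with quadratic growth, the optimal controls of the sampled pattern formation problem converge with mean square error $O(1/N)$. The target may be any probability measure on the torus, so the line patterns that motivate the model are included. For large regularisation parameters the growth condition is automatic and the bound is uniform in the target. For inactive constraints the fluctuations are asymptotically Gaussian. The constants depend on the horizon $T$ and on the bounds for the initial density. Estimates that are uniform for long times, and initial data with vacuum, are not covered by this analysis.
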